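\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand\ket[1]{\ensuremath{|#1\rangle}}
\newcommand\ip[2]{\ensuremath{\langle#1,#2\rangle}}
\newcommand\tr{\mathop{\rm tr}\nolimits}
\newcommand\re{\mathop{\rm Re}\nolimits}

\begin{document}

\title{Parameter estimation of programmable channels without Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji, Wang, Duan, Feng and Ying showed that a programmable parameter of a quantum channel obeys the standard quantum limit. An elementary proof of their theorem is given in this paper. It uses neither Fisher information nor hypothesis testing, and rests on the identity that makes eigenvectors of a Hermitian matrix orthogonal. It applies directly to biased estimators and to any number of channel uses. The same viewpoint also shortens the proof of their result on projector-class channels, and removes its logarithmic factor.
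\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{channel} with an unknown parameter can be calibrated by sending signals through it, and one would like to know how fast the error falls with the number $N$ of uses. For a binary symmetric channel, counting the flipped bits gives an error of order $1/\sqrt N$. This rate is known in physics as the standard quantum limit. For a unitary quantum channel, the error can be as small as order $1/N$~\cite{GLM06}. It is therefore natural to ask which channels allow the faster rate.

Ji, Wang, Duan, Feng and Ying~\cite{JWD+08} found a general obstruction, based on the programmable gates of Nielsen and Chuang~\cite{NC97}. Suppose that the channel can be realized by feeding a parameter-dependent state, the program, into a fixed device. Their main theorem~\cite[Theorem~3]{JWD+08} says that the error is then $\Omega(1/\sqrt N)$ for every protocol. Their proof first replaces the $N$ uses of the channel by $N$ copies of the program. This step is immediate, and we keep it. The work lies in showing that $N$ copies of a state obey the limit. For this they use the classical Cram\'er-Rao inequality, the comparison of classical and quantum Fisher information through the symmetric logarithmic derivative~\cite{BC94}, and the additivity of quantum Fisher information. Singular states need a separate justification. Biased estimators need a consistency assumption and the mean value theorem.

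The simulation method has since become a standard tool~\cite{DKG12,DM14,PL17}, and the channels whose Fisher information grows linearly have been characterized~\cite{ZJ21}. The shortest account of the theorem that we know~\cite[Sec.~III]{LLS+18} quotes the quantum Cram\'er-Rao inequality together with the monotonicity and additivity of quantum Fisher information, and treats unbiased estimators. Bias can be handled by adding the van Trees inequality~\cite{GM00} or a worst-case Cram\'er-Rao bound~\cite{KU20}. Another route follows Le Cam's two-point method~\cite{LC73}. One converts the estimator into a test, bounds the error of the test by the fidelity, and expands the fidelity to second order, where Fisher information appears again; see~\cite{MKS+23,HMNW25}.

In this paper, we prove the theorem without these tools. A protocol determines a Hermitian matrix $T$. When the parameter is $\theta$, the $N$ copies of the program give an approximate eigenvector of $T$ with eigenvalue $\theta$, and the defect is at most the error of the protocol. The vectors belonging to two parameter values at a distance of order $1/\sqrt N$ are far from orthogonal. Hence they cannot both be accurate eigenvectors, and the theorem follows. The complete proof consists of Lemmas~\ref{lem:close} and~\ref{lem:eigen} and the proof of Theorem~\ref{thm:main}. It needs only the spectral theorem, the continuity of eigenvalues and the Cauchy-Schwarz inequality.

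The ingredients have a history. Comparing two nearby parameter values is Le Cam's idea. Holevo~\cite{Hol73} derived the Cram\'er-Rao inequality from a more general inequality for variances and extended both to quantum states, and Hasminskii and Ibragimov~\cite{HI75} bounded errors by the Hellinger distance. Closest to our argument is Fleming's master inequality~\cite{Fle01}, a quantitative form of the orthogonality of eigenvectors. Our Eq.~\eqref{eq:key} is a simpler variant of it, centered at the true parameter values instead of the means. What we contribute is the resulting short proof. In particular, by working where the program has maximal rank, we replace the local theory of Fisher information and fidelity with one inequality between real numbers. We do not recover the sharp constant of the Cram\'er-Rao inequality, which is not part of the theorem.

The paper proceeds as follows. Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:programmability} proves the theorem. The last two parts of that section deduce its pointwise forms and examine the regularity that it requires. Section~\ref{sec:projector} uses approximate eigenvectors to estimate the projector-class channels of~\cite{JWD+08} with error $O(1/N)$.

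\section{Notations and backgrounds}
\label{sec:background}

In this section, we specify how a protocol is evaluated and then represent many copies of a state by a unit vector.

\subsection{Estimation protocols}

Let $\{\mathcal E_\theta\mid\theta\in\Theta\}$ be a family of quantum channels. An \textit{$N$-use protocol} calls the channel at most $N$ times and outputs an estimate $\hat\theta$. It may use any ancillas, entanglement, measurements and feedback that do not depend on $\theta$. Its \textit{error} is the root mean squared error
\begin{equation}
  \Delta(\theta)=\bigl[E_\theta(\hat\theta-\theta)^2\bigr]^{1/2}.
\end{equation}
It is \textit{unbiased} if $E_\theta\hat\theta=\theta$ for all $\theta$. As in~\cite{JWD+08}, the parameter set and each estimator are bounded. For the lower bounds, $\Theta$ is an open interval. Several parameters are treated by varying one coordinate and fixing the others.

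\subsection{Quantum states as unit vectors}

We regard matrices as vectors, with the inner product $\ip AB=\tr(A^\dagger B)$ and the associated norm $\|\cdot\|$. For a state $\rho$ on a finite dimensional space $\mathcal H$, put
\begin{equation}
  \Psi(\rho)=(\sqrt\rho)^{\otimes N}.
\end{equation}
This is a unit vector, and $\ip{\Psi(\rho)}{A\Psi(\rho)}=\tr(A\rho^{\otimes N})$ for every matrix $A$ on $\mathcal H^{\otimes N}$. The inner product of two such vectors is real and nonnegative. The next lemma is the source of the factor $\sqrt N$. The double sum in its proof is a standard device; see~\cite{Kit85}.

\begin{lemma}
\label{lem:close}
If all nonzero eigenvalues of the states $\rho$ and $\sigma$ are at least $\lambda>0$, then
\begin{equation}
  \|\Psi(\rho)-\Psi(\sigma)\|\le\sqrt{N/\lambda}\,\|\rho-\sigma\|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
With $a=\ip{\sqrt\rho}{\sqrt\sigma}\in[0,1]$, the square of the left side is
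\begin{equation*}
  2(1-a^N)\le 2N(1-a)=N\|\sqrt\rho-\sqrt\sigma\|^2 .
\end{equation*}
Take orthonormal eigenbases $\ket{u_i}$ of $\rho$ and $\ket{v_j}$ of $\sigma$, with eigenvalues $p_i$ and $q_j$. Either $p_i=q_j=0$ or $(\sqrt{p_i}+\sqrt{q_j})^2\ge\lambda$. Summing the squared matrix entries between the two bases, we get
\begin{equation*}
\begin{split}
  \lambda\|\sqrt\rho-\sqrt\sigma\|^2
  &=\sum_{i,j}\lambda(\sqrt{p_i}-\sqrt{q_j})^2|\langle u_i|v_j\rangle|^2\\
  &\le\sum_{i,j}(p_i-q_j)^2|\langle u_i|v_j\rangle|^2=\|\rho-\sigma\|^2,
\end{split}
\end{equation*}
as required.
\end{IEEEproof}

\section{Programmability and the standard quantum limit}
\label{sec:programmability}

\subsection{Protocols for programmable channels}

Following~\cite{JWD+08}, we call $\{\mathcal E_\theta\}$ \textit{programmable} if there are states $\rho_\theta$ on a finite dimensional space $\mathcal H$ and a fixed channel $\mathcal G$ such that
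\begin{equation}
  \label{eq:programmable}
  \mathcal E_\theta(\tau)=\mathcal G(\rho_\theta\otimes\tau)
\end{equation}
for all $\theta$ and all inputs $\tau$. Any partial trace is included in $\mathcal G$.

The proof in~\cite{JWD+08} differentiates the program $\rho_\theta$. We need less. Call the program \textit{regular} if, for each $\theta$,
\begin{equation}
  \label{eq:regular}
  \|\rho_{\theta+h}-\rho_\theta\|=O(|h|)\quad\text{as }h\to0 .
\end{equation}
No uniformity in $\theta$ is assumed, and the rank may vary. Section~\ref{sec:regularity} shows that some such condition is necessary.

\begin{lemma}
\label{lem:eigen}
For any $N$-use protocol for a programmable family, there is a Hermitian matrix $T$ on $\mathcal H^{\otimes N}$ such that, for all $\theta$, we have $E_\theta\hat\theta=\tr(T\rho_\theta^{\otimes N})$ and
\begin{equation}
  \|(T-\theta)\Psi(\rho_\theta)\|\le\Delta(\theta).
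\end{equation}
\end{lemma}

\begin{IEEEproof}
Answer the $j$th call of the protocol by applying $\mathcal G$ with the $j$th copy of the program. By Eq.~\eqref{eq:programmable}, $\hat\theta$ is then the outcome of a fixed positive-operator valued measure $M$ on $\rho_\theta^{\otimes N}$. Let $T=\int t\,M(dt)$. Expanding both sides verifies the familiar relation (see~\cite{Hol82})
\begin{multline*}
  \int(t-\theta)^2M(dt)-(T-\theta)^2\\
  =\int(t-T)\,M(dt)\,(t-T)\ge0 .
\end{multline*}
Now take the trace against $\rho_\theta^{\otimes N}$.
\end{IEEEproof}

\subsection{A short proof of the no-go criterion}

\begin{theorem}[Ji, Wang, Duan, Feng and Ying]
\label{thm:main}
For a programmable family with a regular program, there is a constant $c>0$ such that, for every $N\ge1$, every $N$-use protocol satisfies
\begin{equation}
  \sup_{\theta\in\Theta}\Delta(\theta)\ge\frac c{\sqrt N}.
\end{equation}
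\end{theorem}

\begin{IEEEproof}
Choose $\theta$ at which $\rho_\theta$ has the largest rank $r$, and let $2\lambda$ be its least nonzero eigenvalue. For small $h$, the state $\rho_{\theta+h}$ has $r$ eigenvalues above $\lambda$ by continuity, and hence no other nonzero ones. By Lemma~\ref{lem:close} and Eq.~\eqref{eq:regular}, there is a constant $K$, independent of $N$, such that $\Psi=\Psi(\rho_\theta)$ and $\Phi=\Psi(\rho_{\theta+h})$ satisfy
\begin{equation*}
  \|\Psi-\Phi\|\le K\sqrt N\,h\qquad(0<h\le1/K).
\end{equation*}
Take $h=1/(K\sqrt N)$. Then $\ip\Psi\Phi=1-\frac12\|\Psi-\Phi\|^2\ge\frac12$. Since $T$ is Hermitian, the Cauchy-Schwarz inequality and Lemma~\ref{lem:eigen} give
\begin{equation}
\label{eq:key}
\begin{split}
  h/2\le h\ip\Psi\Phi
  &=\ip{(T-\theta)\Psi}{\Phi}-\ip{\Psi}{(T-\theta-h)\Phi}\\
  &\le\Delta(\theta)+\Delta(\theta+h).
\end{split}
\end{equation}
The theorem follows with $c=1/(4K)$.
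\end{IEEEproof}

The estimator was not assumed to be unbiased or consistent. The theorem also applies to every subinterval of $\Theta$, so confining the parameter in advance to a small fixed range does not change the rate.

\subsection{Bounds at a fixed value of the parameter}

For biased estimators, the argument of~\cite{JWD+08} finds a bad value of $\theta$ that may depend on $N$, as does Theorem~\ref{thm:main}. A bound at every value is impossible, because a constant estimator has no error at one point. For unbiased estimators, their bound holds at every $\theta$. This form also follows from our two lemmas, on letting $h$ tend to zero as in the usual Cram\'er-Rao argument.

\begin{corollary}
\label{cor:unbiased}
If the program is differentiable at $\theta\in\Theta$, there is $c_\theta>0$ such that, for all $N$, every unbiased $N$-use protocol has $\Delta(\theta)\ge c_\theta/\sqrt N$.
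\end{corollary}

\begin{IEEEproof}
Let $r$ be the rank of $\rho_\theta$ and $Q$ the projector onto its kernel. Form $\sigma_h$ by keeping the $r$ largest eigenvalues of $\rho_{\theta+h}$ and renormalizing. The discarded eigenvalues, being the smallest, sum to at most $\tr(Q\rho_{\theta+h})$. This function has its minimum value $0$ at $h=0$ and is differentiable there, so it is $o(h)$. Thus $\sigma_h=\rho_{\theta+h}+o(h)$.

Put $\Psi=\Psi(\rho_\theta)$ and $D=\Psi(\sigma_h)-\Psi$. The nonzero eigenvalues of $\sigma_h$ stay away from zero, so Lemma~\ref{lem:close} gives $\|D\|\le K\sqrt N\,h$ for small $h>0$, with $K$ independent of $N$. Fix the protocol and let $h\to0$. Unbiasedness at $\theta+h$ and then at $\theta$ gives
\begin{equation*}
\begin{split}
  h&=\ip{\Psi+D}{(T-\theta)(\Psi+D)}+o(h)\\
   &=2\re\ip{D}{(T-\theta)\Psi}+o(h)\\
   &\le2K\sqrt N\,h\,\Delta(\theta)+o(h).
\end{split}
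\end{equation*}
Hence we may take $c_\theta=1/(2K)$.
\end{IEEEproof}

This completes what is proved about the criterion in~\cite{JWD+08}. The rest of this section contains additions. The first says that even a biased estimator can beat the limit only on a null set, in the spirit of Le Cam's theorem on superefficiency~\cite{LC53}.

\begin{corollary}
Let the program be regular, and let $\Delta_N$ be the error of an arbitrary $N$-use protocol, for $N=1,2,\ldots$. The set of $\theta$ with $\sqrt N\Delta_N(\theta)\to0$ has Lebesgue measure zero.
\end{corollary}

\begin{IEEEproof}
For positive integers $k$ and $m$, let $S_{k,m}$ consist of the $\theta$ such that
\begin{enumerate}
\item the nonzero eigenvalues of $\rho_\theta$ are at least $1/k^2$;
\item $\|\rho_\phi-\rho_\theta\|\le k|\phi-\theta|$ for all $\phi\in\Theta$;
\item $\Delta_N(\theta)<1/(4k^2\sqrt N)$ for all $N\ge m$.
\end{enumerate}
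These sets cover the set in question. They are Borel, since $\rho_\theta$ and $\Delta_N(\theta)$ are continuous. If two points of $S_{k,m}$ were at distance $h=1/(k^2\sqrt N)$ with $N\ge m$, Lemma~\ref{lem:close} would give $\|\Psi-\Phi\|\le1$, and Eq.~\eqref{eq:key} would contradict the third condition. But Steinhaus' theorem~\cite{Ste20} states that a measurable set of positive measure realizes every sufficiently small distance. So each $S_{k,m}$ is null.
\end{IEEEproof}

\subsection{Only the channel needs to be regular}
\label{sec:regularity}

Continuity alone would not suffice for Theorem~\ref{thm:main}. By Assouad's embedding theorem~\cite{Ass83}, there is a curve $p:[0,1]\to\mathbb R^n$ for which $|p(\theta)-p(\phi)|^2$ lies between two positive constant multiples of $|\theta-\phi|$. Place a scaled copy of it inside a probability simplex, and let $\mathcal E_\theta$ ignore its input and emit a sample from $p(\theta)$. This family is continuous, injective and programmable. Let $\bar p$ be the empirical distribution of $N$ samples, and choose $p(\hat\theta)$ nearest to $\bar p$. Then $|p(\hat\theta)-p(\theta)|\le2|\bar p-p(\theta)|$, so for a constant $C$,
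\begin{equation*}
  \Delta(\theta)^2\le C\,E_\theta|\bar p-p(\theta)|^4=O(1/N^2)
\end{equation*}
uniformly in $\theta$.

The regularity implicit in~\cite{JWD+08} therefore cannot simply be omitted. It can, however, be moved from the program to the channel. For this purpose only, we quote a fact about semialgebraic sets, which combines definable choice with $C^1$ cell decomposition~\cite[Chs.~6 and~7]{vdD98}. If $X$ is semialgebraic and $F$ is linear, there is a map $s:F(X)\to X$ with $F(s(y))=y$, and a partition of $F(X)$ into finitely many locally closed sets, on each of which $s$ is the restriction of a $C^1$ map defined on an open set.

\begin{corollary}
Let $\{\mathcal E_\theta\}$ be a differentiable family of channels between finite dimensional systems. If it is programmable, with any program whatever, then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{IEEEproof}
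Take $X$ to be the set of states on $\mathcal H$, and $F(\rho)=\mathcal G(\rho\otimes\cdot)$. The preimages of the pieces under $\theta\mapsto\mathcal E_\theta$ are finitely many locally closed sets covering $\Theta$. One of them is dense in some interval. Being open in its closure, it contains an open interval. There $s(\mathcal E_\theta)$ is a differentiable program for the same gate $\mathcal G$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Fast estimation of projector-class channels}
\label{sec:projector}

So far, a good protocol has produced an approximate eigenvector. We now go the other way. Let $Y$ and $Z$ be the Pauli matrices and $U_\theta=e^{i\theta Y}$. The \textit{projector-class channels} of~\cite{JWD+08} are
\begin{equation}
  \mathcal E_\theta(\tau)=\eta_\theta U_\theta\tau U_\theta^\dagger
  +(1-\eta_\theta)ZU_\theta\tau U_\theta^\dagger Z,
\end{equation}
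where $\theta\in[0,\pi/2]$ and $\eta_\theta\in[0,1]$ is an arbitrary function of $\theta$. An error of $O(\log N/N)$ is obtained in~\cite[Theorem~4]{JWD+08} by a parity calculation and an adaptive digit-by-digit procedure, and the rate $1/N$ is left open there.

Two known ideas give this rate in a single round, with the help of one noiseless ancilla register. The first is to correct noise transverse to the signal by a repetition code~\cite{KLSL14,AVAR14,DSFK14}; see~\cite{ZJ21,Gor23} for general treatments. The second is phase estimation with slowly varying amplitudes~\cite{BDM99}, which is also reviewed in~\cite{JWD+08}. We claim only the short derivation.

\begin{theorem}
For the projector-class channels and every $N\ge2$, there is an $N$-use protocol with $\Delta(\theta)\le2\pi/N$ for all $\theta$.
\end{theorem}

\begin{IEEEproof}
Label the vectors $(\ket0-i\ket1)/\sqrt2$ and $(\ket0+i\ket1)/\sqrt2$ by the bits $0$ and $1$. In this basis $U_\theta=e^{-i\theta}\mathop{\rm diag}(1,e^{2i\theta})$, and $Z$ flips the bit. Let $x_k$ be the string of $k$ ones followed by $N-k$ zeros. Prepare
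\begin{equation*}
  \sum_{k=0}^Na_k\ket k\ket{x_k},\qquad a_k=\frac{\min(k,N-k)}{\sqrt W}.
\end{equation*}
The normalizing constant $W$ is $(N^3+2N)/12$ for even $N$ and $(N^3-N)/12$ for odd $N$.

Send each of the $N$ qubits through the channel. Up to a global phase, the result is $\sum_ka_ke^{2ik\theta}\ket k\ket{x_k\oplus f}$, with a random flip pattern $f$ that does not depend on $k$. Apply $\ket k\ket y\mapsto\ket k\ket{y\oplus x_k}$ and discard the qubits. Whatever $f$ is, this leaves
\begin{equation*}
  \ket\varphi=\sum_{k=0}^Na_ke^{2ik\theta}\ket k .
\end{equation*}

This state is an approximate eigenvector of the unitary shift $S\ket k=\ket{k-1\bmod(N+1)}$. Measure in an eigenbasis of $S$, and let $z$ be the eigenvalue obtained. Since $a_0=a_N=0$,
\begin{equation*}
\begin{split}
  E_\theta|z-e^{2i\theta}|^2&=\|(S-e^{2i\theta})\ket\varphi\|^2
  =\sum_{k=0}^{N-1}(a_{k+1}-a_k)^2\\
  &\le\frac NW\le\frac{12}{N^2-1}\le\frac{16}{N^2}.
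\end{split}
\end{equation*}
Choose $\hat\theta\in[0,\pi/2]$ with $e^{2i\hat\theta}$ nearest to $z$. Then
\begin{equation*}
  \frac4\pi|\hat\theta-\theta|\le2\sin|\hat\theta-\theta|
  =|e^{2i\hat\theta}-e^{2i\theta}|\le2|z-e^{2i\theta}|,
\end{equation*}
and so $\Delta(\theta)\le(\pi/2)(4/N)$.
\end{IEEEproof}

\section{Conclusions}

We have derived the standard quantum limit for programmable channels from two elementary facts. The vector representing $N$ copies of a program moves at a speed of order $\sqrt N$ near a point of maximal rank, and an accurate protocol makes it an approximate eigenvector of a fixed Hermitian matrix. Bias and singular programs need no separate treatment in the proof of Theorem~\ref{thm:main}. For the projector-class channels, an approximate eigenvector with defect $O(1/N)$ can be prepared directly. It would be interesting to find an equally short argument, in terms of the error itself, for the full classification of channels in~\cite{ZJ21}.

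\end{document}
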